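# How Many IP-Stable Clusterings Can a Data Set Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is individual preference (IP) stable if no point has a smaller average distance to another cluster than to the rest of its own. Earlier work aims at finding one such clustering, exactly or approximately. We ask how many there can be. For $n$ points and $2\le k\le n/2$ clusters, the logarithm of the maximum number is $\Theta(k\log(n/k))$ on the real line. In any fixed dimension $d\ge2$, it is $\Theta(\sqrt{kn})$ for the Manhattan metric and $\Theta(k^{1/(d+1)}n^{d/(d+1)})$ for the Euclidean metric.

The upper bounds come from algorithms that list all IP-stable clusterings. For fixed $k$, one can therefore optimize over all of them in polynomial time on the line, without assuming contiguous clusters, and in subexponential time in $\mathbb R^d$. Under the Exponential Time Hypothesis, the exponents are optimal for deciding whether a 2-clustering can be both IP-stable and group-fair.

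## 1 Introduction

Clustering is often used to divide people into groups, and a person may object to a grouping if another group would suit her better. Ahmadi et al. (2022) call a clustering *IP-stable* if this never happens, where suitability is measured by average distance. They show that IP-stable clusterings may fail to exist in the plane, that existence is NP-hard to decide in general metrics, and that on the line one always exists.

They also give a small example on the line with two IP-stable 2-clusterings, in one of which the clusters interleave. Their dynamic program for approaching given cluster sizes searches only among contiguous clusterings, so it cannot return such a solution. The example suggests a question: *how large can the set of IP-stable clusterings be?* The same question for stable matchings has a long history (see Karlin et al., 2018), but for IP-stability it does not seem to have been asked. It matters whenever stability is one requirement among several. Since stable clusters need not be convex, it is not clear that geometry restricts their number at all.

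**Our Contributions.** Let $N(n,k)$ be the maximum number of IP-stable $k$-clusterings of $n$ points. We prove the following for all $2\le k\le n/2$ and fixed $d\ge 2$. The last row is elementary and serves for comparison.

| Space | $\log N(n,k)$ | $N(n,2)$ |
|---|---|---|
| real line | $\Theta(k\log(n/k))$ | between $n-1$ and $O(n^2\log n)$ |
| $\mathbb R^d$, Manhattan | $\Theta(\sqrt{kn})$ | $2^{\Theta(\sqrt n)}$ |
| $\mathbb R^d$, Euclidean | $\Theta(k^{1/(d+1)}n^{d/(d+1)})$ | $2^{\Theta(n^{d/(d+1)})}$ |
| arbitrary metric | $\Theta(n\log k)$ | $2^{n-1}-1$ |

The lower bounds are explicit constructions (Section 3). The upper bounds are algorithms that list every IP-stable clustering in time $N(n,k)^{O(1)}$ (Sections 4 and 5). To our knowledge, this gives the first subexponential-time algorithm for exact IP-stability in any dimension $d\ge2$, even for deciding existence. In the Euclidean plane with $k$ fixed, it runs in time $2^{O(n^{2/3})}$. On the line, it removes the contiguity restriction of Ahmadi et al. for each fixed $k$ and allows any objective.

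We also prove a matching conditional lower bound for deciding whether IP-stability and group fairness are compatible on a given data set (Section 3).

## 2 The Set of IP-Stable Clusterings

A data set $X$ consists of $n$ distinct points of $\mathbb R^d$. Distances are measured in a norm $\|\cdot\|$, which is either the Euclidean norm $|\cdot|$ or the Manhattan norm. For $d\ge2$ we put
$$\theta=\frac d{d+1}\quad\text{(Euclidean)},\qquad \theta=\frac12\quad\text{(Manhattan)}.$$
Implied constants depend only on $d$. A $k$-clustering is an unordered partition of $X$ into $k$ non-empty sets. For non-empty $C\subseteq X$ and $x\in\mathbb R^d$, let
$$f_C(x)=\frac1{|C|}\sum_{y\in C}\|x-y\|.$$
The triangle inequality shows that $f_C$ is 1-Lipschitz and that
$$f_C(x)\ge \frac{\operatorname{diam}C}{|C|},\qquad \|x-x'\|\le f_C(x)+f_C(x').\tag{1}$$

**Definition 1** (Ahmadi et al., 2022). A clustering is *IP-stable*, or *stable* for short, if for all clusters $C\ne C'$ with $|C|\ge2$ and all $x\in C$,
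$$\frac{|C|}{|C|-1}\,f_C(x)\le f_{C'}(x).\tag{2}$$

The factor $|C|/(|C|-1)$ arises because $x$ is left out of its own average. All our upper bounds rest on this factor, which lets us recover a stable clustering from approximate information.

**Definition 2.** A function $g:X\to\mathbb R$ is a *proxy* for $C$ if $f_C\le g\le(1+1/|C|)f_C$ on $X$.

**Lemma 1.** *Let $\{C_1,\dots,C_k\}$ be stable and let $g_j$ be a proxy for $C_j$. Then $g_j(x)<g_l(x)$ for all $x\in C_j$ and $l\ne j$.*

*Proof.* If $C_j=\{x\}$, then $g_j(x)=0<f_{C_l}(x)\le g_l(x)$. If $m=|C_j|\ge2$, then $f_{C_j}(x)>0$ and
$$g_j(x)\le\tfrac{m+1}{m}f_{C_j}(x)<\tfrac m{m-1}f_{C_j}(x)\le f_{C_l}(x)\le g_l(x).\qquad\square$$

Both geometry and exactness are needed for $N(n,k)$ to be small. If all distances equal 1, every clustering is stable, and there are between $k^{n-k}$ and $k^n$ of them. On the line, take $4\mid n$, with $n/2$ points very close to 0 and $n/2$ very close to 1. Each of the $2^{n-O(\log n)}$ clusterings that halve both clumps satisfies (2) up to a factor $1+O(1/n)$.

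Our algorithms are stated for the real RAM with square roots, since testing (2) for even one Euclidean clustering compares sums of square roots. On the line only rational operations are used.

### 2.1 Related Work and Concepts

**IP-Stability.** Aamand et al. (2023) prove that every metric has a $k$-clustering satisfying (2) up to a constant factor. Mosenzon and Vakilian (2024) obtain a factor $O(\log n)$ by local search. The exact algorithms of Ahmadi et al. cover contiguous clusterings of the line and, for $k=2$, of a tree.

**Hedonic Games.** The same notion on the line was studied earlier as a game by Milchtaich and Winter (2002). They prove existence and note that non-contiguous equilibria occur. De la Haye et al. (2026) analyze the quality of these equilibria and of several variants.

**Listing Clusterings.** The closest earlier counting results assume a gap in (2). Balcan et al. (2008) produce a list containing an approximation of any clustering with a constant additive gap. Daniely et al. (2012) list the clusterings with a constant multiplicative gap and clusters of linear size. We assume no gap and no lower bound on cluster sizes. For centroid-based objectives, one can list the $n^{O(dk)}$ Voronoi partitions (Inaba et al., 1994). Our lower bounds show that no list of this size contains all IP-stable clusterings when $d\ge2$.

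**Approximating Sums of Distances.** Afshani and Schwiegelshohn (2024) show that $(1\pm\varepsilon)$-coresets for the Euclidean $f_C$ have worst-case size $\tilde\Theta(\varepsilon^{-d/(d+1)})$. This is our exponent, with $\varepsilon\approx1/|C|$. We need to count bits rather than points, without logarithmic loss. For this we use the multiscale piecewise-polynomial method of Birman and Solomjak (1967), with a basis in the spirit of Alpert (1993). Lemma 4 is an explicit form of an entropy estimate of this classical type. Our lower bound uses the fast decay of potentials with vanishing moments, familiar from multipole expansions (Greengard and Rokhlin, 1987).

## 3 Lower Bounds and Hardness

**Theorem 1.** *Let $2\le k\le n/2$. On the line, $N(n,k)\ge(n/k)^{\lfloor k/2\rfloor}$. For $d\ge2$, $\log N(n,k)=\Omega(k(n/k)^\theta)$.*

We first treat $k=2$. The two claims below are proved in Appendix B.

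**Claim 1.** *For every $m\ge2$ there are $m$ points on the line for which all $m-1$ contiguous 2-clusterings are stable.*

For $d\geq 2$ we use many small gadgets that can be flipped independently. A *switch* is a pair $(P^+,P^-)$ of disjoint sets of $s$ points each, called its *sites*. Its *potential* is
$$\varphi(x)=\sum_{y\in P^-}\|x-y\|-\sum_{y\in P^+}\|x-y\|.$$

**Claim 2.** *Let $d\geq 2$. There are constants $s\ge2$ and $a\in(0,1]$ with the following property. For every $M\geq 1$ there are $M$ switches $(P_i^+,P_i^-)$, with potentials $\varphi_i$, such that:*

1. *the set of all sites has diameter $\Delta$ with $2\le\Delta=O(M^{1/\theta-1})$;*
2. *$\varphi_i=2a$ on $P_i^+$ and $\varphi_i=-2a$ on $P_i^-$;*
3. *$\sum_{j\ne i}|\varphi_j|\le a/2$ on $P_i^+\cup P_i^-$.*

We turn the switches into a data set of any size $n\ge2sM\lceil4s\Delta/a\rceil$. Write $n=2sq+r$ with $0\le r<2s$, and let $w=\lfloor q/M\rfloor\ge4s\Delta/a$. Choose $w_i\in\{w,w+1\}$ with $\sum_iw_i=q$. Put $w_i$ *copies* on each site of switch $i$, and $r$ further copies on one arbitrary site. Finally, move each copy by at most $n^{-3}$ so that all points become distinct.

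For $\sigma\in\{+,-\}^M$, let $A_\sigma$ consist of the copies of the sites in $\bigcup_iP_i^{\sigma_i}$. Its complement is $A_{-\sigma}$.

**Lemma 2.** *The clustering $\{A_\sigma,A_{-\sigma}\}$ is stable for every $\sigma$.*

*Proof.* Put $A=A_\sigma$ and $B=A_{-\sigma}$. By symmetry it suffices to consider $x\in A$. Let $S_A$ and $S_B$ be its sums of distances to $A$ and $B$ before the copies are moved. By Claim 2,
$$S_B-S_A\ge\sum_jw_j\sigma_j\varphi_j(x)-r\Delta\ge2aw-\frac{(w+1)a}2-r\Delta\ge aw-r\Delta.$$
The average distance of $x$ to its own cluster is $u=S_A/(|A|-1)\le\Delta$. Since $|B|-|A|\le r$,
$$S_B-|B|u=S_B-S_A-(|B|-|A|+1)u\ge aw-(2r+1)\Delta\ge\Delta\ge2.$$
So (2) holds with additive slack at least $2/n$. Moving the copies changes each side by at most $2n^{-3}$. $\square$

*Proof of Theorem 1.* The construction needs $O(M^{1/\theta})$ points and gives $2^{M-1}$ stable clusterings. Using Claim 1 for bounded $m$, we get $\log N(m,2)=\Omega(m^\theta)$ for all $m\ge4$ when $d\ge2$. On the line, $N(m,2)\ge m-1$.

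For general $k$, take $\lfloor k/2\rfloor$ such data sets, and one isolated point if $k$ is odd. Their sizes can be chosen to total $n$, with each set having at least $\lfloor2n/k\rfloor\ge\max(4,n/k+1)$ points. Place the pieces so that all distances between them exceed all their diameters. Any choice of a stable 2-clustering in each set then gives a stable $k$-clustering, so the counts multiply. $\square$

The switches can also serve as Boolean variables. Suppose $X$ is partitioned into demographic groups. In the spirit of Chierichetti et al. (2017), call a clustering *group-fair* if each group makes up the same fraction of every cluster as it does of $X$. Ahmadi et al. observe that this is compatible with IP-stability on some data sets and not on others.

**Theorem 2.** *Fix $d\ge2$ and assume the Exponential Time Hypothesis (ETH). No $2^{o(n^\theta)}$-time algorithm decides whether $n$ points in $\mathbb R^d$, partitioned into an arbitrary number of groups, have a 2-clustering that is stable and group-fair. This holds for rational coordinates with $O(\log n)$ bits.*

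The proof is in Appendix A.

## 4 Listing Algorithms for IP-Stability

**Theorem 3.** *Fix $d\ge2$. For every $k\le n$, a set of $n$ points in $\mathbb R^d$ has at most $2^{O(k(n/k)^\theta)}$ stable $k$-clusterings, and they can all be listed in time $2^{O(k(n/k)^\theta)}$.*

**High-level Idea.** For each $m$ we build a short list $G_m$ containing a proxy for every $m$-point subset of $X$. By Lemma 1, it then suffices to guess $k$ list entries and send each point to the entry with the smallest value there. To build the list, we first guess the location and scale of the subset. A stereographic projection then turns multiplicative approximation on $\mathbb R^d$ into additive approximation on a sphere.

Given lists $G_1,\dots,G_n$, a *guess* is a set of $k$ distinct pairs $(m_j,g_j)$ with $g_j\in G_{m_j}$ and $\sum_jm_j=n$. Guesses can be generated without repetition. Run through the integer partitions of $n$ into $k$ parts, and for a part $m$ occurring $i$ times choose an $i$-subset of $G_m$.

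**Lemma 3.** *If $|G_m|\le n\beta(m)$ for all $m$, where $\log\beta$ is concave on $[1,n]$, then there are at most $(en/k)^{2k}\beta(n/k)^k$ guesses.*

*Proof.* Each guess has $k!$ orderings. By Jensen's inequality, the number of guesses is at most
$$\frac1{k!}\sum_{m_1+\dots+m_k=n}\ \prod_jn\beta(m_j)\le\binom{n-1}{k-1}\frac{n^k}{k!}\,\beta(n/k)^k.$$
The first two factors are each at most $(en/k)^k$. $\square$

The next two lemmas are proved in Appendix C. Let $S^d$ be the unit sphere in $\mathbb R^{d+1}$.

**Lemma 4.** *Fix $d\ge1$. For each $\varepsilon\in(0,1]$ there is a list $H_\varepsilon$ of $2^{O(\varepsilon^{-d/(d+1)})}$ functions on $S^d$ with the following property. For every finitely supported non-negative measure $\nu$ on $S^d$ of mass at most 1, some $h\in H_\varepsilon$ is uniformly within $\varepsilon$ of*
$$U_\nu(\xi)=\sum_\eta\nu(\eta)\,|\xi-\eta|.$$
*The entries can be generated and evaluated in time $\operatorname{poly}(1/\varepsilon)$ each.*

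**Definition 3.** A pair $(c,\rho)\in\mathbb R^d\times(0,\infty)$ is a *frame* for $C$ if
$$f_C(c)\le\rho\le4\min_{x\in\mathbb R^d}f_C(x).$$

**Lemma 5.** *For $2\le m\le n$, one can compute in polynomial time $O(nm^{d+1})$ pairs that include a frame for every $m$-point subset of $X$.*

**Lemma 6.** *For each $m\le n$ there is a list $G_m$ of $n\cdot2^{O(m^\theta)}$ functions that includes a proxy for every $m$-point subset of $X$. It can be built in polynomial time per entry.*

*Proof.* For $m=1$, take the $n$ functions $f_{\{y\}}$. Now let $|C|=m\ge2$, let $(c,\rho)$ be a frame for $C$ from Lemma 5, and put $\varepsilon=1/(18dm)$.

*Euclidean norm.* Define
$$\omega(x)=\sqrt{\rho^2+|x-c|^2},\qquad \pi(x)=\frac{\big(2\rho(x-c),\ |x-c|^2-\rho^2\big)}{\omega(x)^2}\in S^d.$$
The chordal distance formula for stereographic projection reads
$$|\pi(x)-\pi(y)|=\frac{2\rho\,|x-y|}{\omega(x)\,\omega(y)}.$$
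Let $\nu$ put mass $\omega(y)/(2\rho m)$ on $\pi(y)$ for each $y\in C$. Then
$$f_C(x)=\omega(x)\,U_\nu(\pi(x)).$$
Since $\omega(y)\le\rho+|y-c|$, the mass of $\nu$ is at most $(\rho+f_C(c))/(2\rho)\le1$. Take $h\in H_\varepsilon$ within $\varepsilon$ of $U_\nu$, and set
$$g(x)=\omega(x)\big(h(\pi(x))+\varepsilon\big).$$
Then $f_C\le g\le f_C+2\varepsilon\omega$. By (1) and Definition 3,
$$\omega(x)\le\rho+\|x-c\|\le2\rho+f_C(x)\le9f_C(x).\tag{3}$$
Hence $g$ is a proxy. It depends only on $(c,\rho,h)$, for which there are $O(nm^{d+1})\cdot2^{O(m^\theta)}$ choices.

*Manhattan norm.* Here $f_C(x)=\sum_{i=1}^df_i(x_i)$, where $f_i(t)=\frac1m\sum_{y\in C}|t-y_i|$. Apply the construction above in dimension one to each $f_i$, using $(c_i,\rho)$. The mass is again at most 1, because $f_i(c_i)\le f_C(c)$. The weight $\omega_i(x_i)$ is at most $\rho+\|x-c\|$, so the bound (3) holds for it too.

The sum of the $d$ resulting functions therefore lies between $f_C$ and $(1+18d\varepsilon)f_C$, and is a proxy. It is determined by the frame and $d$ entries of a list of size $2^{O(\sqrt m)}$. $\square$

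*Proof of Theorem 3.* Build the lists of Lemma 6. For each guess, assign every $x\in X$ to an index minimizing $g_j(x)$. Keep the result if it has $k$ non-empty clusters and satisfies (2), and remove duplicates.

By Lemma 1, proxies for the clusters of a stable clustering are distinct, so they form a guess, and this guess returns that clustering. By Lemma 3 with $\beta(m)=2^{O(m^\theta)}$, there are $2^{O(k(n/k)^\theta)}$ guesses. Each takes polynomial time, and building the lists takes time $2^{O(n^\theta)}$. Both costs are absorbed because $n^\theta\le k(n/k)^\theta$. $\square$

## 5 The 1-dimensional Case

For $d=1$ and fixed $k$, the argument of Section 4 gives the bound $2^{O(\sqrt n)}$. The truth is polynomial.

**High-level Idea.** The value $f_C(x)$ depends only on the size of $C$, the mean of $C$, and the members of $C$ to the left of $x$. So we guess the sizes and approximate means, and sweep from left to right. Lemma 1 ensures that each point is assigned correctly, so the initial error never grows.

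**Theorem 4.** *A set of $n$ points on the line has at most $e^{2k}(n/k)^{4k}$ stable $k$-clusterings, contiguous or not. They can be listed in time $O(nk\cdot e^{2k}(n/k)^{4k})$. For $k=2$ there are $O(n^2\log n)$ of them, and they can be listed in time $O(n^3\log n)$.*

*Proof.* Let $x_1<\dots<x_n$ be the points. If $C$ has size $m$ and mean $\mu$, then
$$f_C(x)=\mu-x+\frac2m\sum_{y\in C,\ y<x}(x-y).\tag{4}$$
Let $G_m$ consist of the data points and the points that divide each gap $[x_i,x_{i+1}]$ into $m^2$ equal parts. Then $|G_m|\le nm^2$.

Let $\hat\mu$ be the least element of $G_m$ with $\hat\mu\ge\mu$. Either $\mu$ is a data point, or it lies inside a gap contained in $[\min C,\max C]$. In both cases, (1) gives
$$0\le\hat\mu-\mu\le\frac{\operatorname{diam}C}{m^2}\le\frac{f_C(x)}m\quad\text{for all }x.$$
So replacing $\mu$ by $\hat\mu$ in (4) gives a proxy for $C$.

Consider a stable clustering and its pairs $(m_j,\hat\mu_j)$. Once the clusters of $x_1,\dots,x_{i-1}$ are known, these pairs determine all $k$ proxies at $x_i$, and Lemma 1 then determines the cluster of $x_i$. Thus the pairs determine the clustering.

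The pairs are distinct: otherwise two proxies would agree at the leftmost point of the union of their clusters, contrary to Lemma 1. The count now follows from Lemma 3 with $\beta(m)=m^2$. With running sums, one sweep and one test of (2) take time $O(nk)$.

For $k=2$, let the clusters be $A\ni x_1$ and $B$, with means $\mu_A$ and $\mu_B$. Put
$$F=f_B-f_A,\qquad t=F(x_1)=\mu_B-\mu_A,\qquad \Delta=x_n-x_1.$$
Stability gives $f_A\le(1-1/n)f_B$ on $A$, and symmetrically on $B$. Hence $F$ is positive on $A$ and negative on $B$, with $|F|\ge(f_A+f_B)/(2n)$ on $X$.

Moreover, $f_A(x)+f_B(x)\ge|x-\mu_A|+|x-\mu_B|\ge t$, and $f_A+f_B\ge f_X\ge\Delta/n$. Therefore
$$|F|\ge \frac t{2n}\ \text{ on }X,\qquad \frac{\Delta}{2n^2}\le t\le\Delta.$$
A geometric progression with ratio $1+1/(3n)$ and $O(n\log n)$ terms contains some $\hat t$ with $|\hat t-t|<t/(2n)$. The function $F+\hat t-t$ has the same signs as $F$ on $X$. By (4), a sweep can compute it from $\hat t$ and $|A|$. There are $O(n^2\log n)$ choices for these two numbers, and each takes time $O(n)$. $\square$

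**Corollary 1.** *Given any polynomial-time computable objective and constraints, one can find an optimal feasible IP-stable $k$-clustering, or report that none exists. This takes time $(en/k)^{O(k)}\operatorname{poly}(n)$ on the line and $2^{O(k(n/k)^\theta)}$ in $\mathbb R^d$.*

This covers target cluster sizes, the $k$-means and $k$-median costs, and group fairness. For group fairness, the exponent $\theta$ matches Theorem 2.

## 6 Discussion

We determined the maximum number of IP-stable $k$-clusterings, up to a constant factor in the exponent, on the line and in Euclidean and Manhattan spaces of fixed dimension. Leaving a point out of its own average gives every stable clustering a margin of order $1/|C|$. In dimension at least two, the exponent is that of the number of bits needed to describe average distances to this precision. On the line, the sweep makes most of those bits redundant.

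Several questions remain. On the line, the polynomial degree of $N(n,2)$ lies between 1 and 2. The Chebyshev plane is isometric to the Manhattan plane, but we do not know the count for the Chebyshev metric when $d\ge3$. Finally, Theorem 2 concerns stability together with fairness for many groups. It leaves open whether existence alone can be decided faster than by listing.

## Appendix

## A Proof of Theorem 2

Under ETH, 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001). We first apply three standard transformations. Write NAE for "not all equal".

1. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by $\mathrm{NAE}(\ell_1,\ell_2,u)$ and $\mathrm{NAE}(\neg u,\ell_3,z)$. Here $u$ is fresh and $z$ is one new variable shared by all clauses. A suitable value of $u$ exists exactly when $\mathrm{NAE}(\ell_1,\ell_2,\ell_3,z)$ holds. Complementing all variables lets us assume that $z$ is false, so satisfiability is preserved.
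2. Add a fresh variable to each NAE constraint, and require exactly two of its four literals to be true.
3. Give each occurrence of a variable its own variable. Tie consecutive occurrences $y,y'$ together by requiring exactly one of $y,\neg y'$ to be true.

We obtain $M=O(m)$ variables $y_1,\dots,y_M$, each in at most three constraints. Each constraint requires exactly half of its literals to be true.

Take the data set of Lemma 2 with $w=\lceil4s\Delta/a\rceil\ge16$ and $n=2sMw=O(M^{1/\theta})$. Every site then has exactly $w$ copies. The moved copies can be given rational coordinates with $O(\log n)$ bits, in polynomial time. Form the following groups.

- For each switch, order its sites alternately from $P_i^+$ and $P_i^-$. For every two consecutive sites, form a group with one copy of each.
- For each constraint, form a group with one point per literal. Use a copy of a site in $P_i^+$ for $y_i$, and a copy of a site in $P_i^-$ for $\neg y_i$.
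- Put all remaining points in one group.

The first two kinds need at most five copies of any site, so the groups can be chosen disjoint.

In a group-fair clustering $\{A,B\}$, the cluster $A$ contains the same fraction $|A|/n\in(0,1)$ of every group. Some groups have size two, so this fraction is $1/2$. Thus a 2-clustering is group-fair exactly when it halves every group.

*Satisfiable ⇒ stable and fair.* Given a satisfying assignment, let $\sigma_i=+$ exactly when $y_i$ is true. The clustering $\{A_\sigma,A_{-\sigma}\}$ is stable by Lemma 2. It halves $X$ and all groups of the first two kinds, and hence the last group as well.

*Stable and fair ⇒ satisfiable.* Let $\{A,B\}$ be stable and group-fair, so that $|A|=|B|=n/2$. Suppose $x\in A$ and $x'\in B$ are copies of the same site. Then $\|x-x'\|\le2n^{-3}$, and (2) gives
$$f_B(x)\ge(1+2/n)f_A(x),\qquad f_A(x')\ge(1+2/n)f_B(x').$$
Adding these and using the Lipschitz property yields $f_A(x)+f_B(x')\le2n^{-2}$. Therefore $f_A(x)+f_B(x)\le2n^{-2}+2n^{-3}$. But $\operatorname{diam}X\ge1$, so (1) gives $f_A(x)+f_B(x)=2f_X(x)\ge2/n$, a contradiction.

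So all copies of a site lie in one cluster. The groups of the first kind then force $A=A_\sigma$ for some $\sigma$. The groups of the second kind show that $\sigma$ defines a satisfying assignment.

Since $n^\theta=O(m)$, a $2^{o(n^\theta)}$-time algorithm would contradict ETH. $\square$

## B Missing Proofs from Section 3

### B.1 Proof of Claim 1

Define positive numbers $h_1=1,h_2,\dots,h_m$ by
$$\Big(2-\frac1{m-i}\Big)h_{i+1}=\Big(2-\frac1i\Big)h_i\qquad(1\le i<m).$$
This recurrence says that the following two expressions agree:
$$\gamma_i:=h_{i+1}-\Big(1-\frac1i\Big)h_i=h_i-\Big(1-\frac1{m-i}\Big)h_{i+1}.$$
Adding them gives $2\gamma_i=h_i/i+h_{i+1}/(m-i)>0$. Take points with $x_{i+1}-x_i=\gamma_i$. Each expression telescopes, giving
$$\sum_{j<i}(x_i-x_j)=\sum_{j<i}j\gamma_j=(i-1)h_i,\qquad\sum_{j>i}(x_j-x_i)=\sum_{j=i}^{m-1}(m-j)\gamma_j=(m-i)h_i.$$
So every interior point $x_i$ has average distance $h_i$ both to the points on its left and to those on its right.

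We finish with the boundary-point argument of Ahmadi et al. Cut after $x_t$, and suppose the left cluster is not a singleton. By the triangle inequality, a point $x$ in it has average distance at most $|x-x_t|+h_t$ to the other members. Its average distance to the right cluster is exactly $|x-x_t|+h_t$. The right cluster is treated in the same way, using $x_{t+1}$. $\square$

### B.2 Proof of Claim 2

*Manhattan norm.* Work in the plane of the first two coordinates. Let $P^+=\{(0,\pm1)\}$ and $P^-=\{(\pm1,0)\}$. Then
$$\varphi(x)=2\max(1-|x_1|,0)-2\max(1-|x_2|,0).$$
Use the translates by $(3i,3i)$ for $i=1,\dots,M$. Each potential vanishes on the sites of all other switches. The claim holds with $s=2$, $a=1$ and $\Delta\le6M$.

*Euclidean norm.* Let $s=d+2$ and
$$v_j=(\cos(\pi j/s),\sin(\pi j/s),0,\dots,0),\qquad 0\le j<2s.$$
Let $P^+$ contain the even-indexed vertices and $P^-$ the odd-indexed ones. With $\zeta=e^{\mathrm i\pi/(2s)}$,
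$$\varphi(v_0)=-2\sum_{j=0}^{2s-1}(-1)^j\sin\frac{\pi j}{2s}=-2\operatorname{Im}\frac2{1+\zeta}=2\tan\frac\pi{4s}.$$
Rotation by $\pi/s$ exchanges $P^+$ and $P^-$. So property 2 holds with $a=\tan(\pi/(4s))$.

A polynomial of degree less than $s$ restricts on the unit circle to a trigonometric polynomial of degree less than $s$. Its average over any inscribed regular $s$-gon is the constant term. Its sums over $P^+$ and $P^-$ are therefore equal.

Fix $|x|\ge2$ and apply this to the Taylor polynomial of degree $s-1$ of $y\mapsto|x-y|$ at $0$. The derivatives of order $s$ of the norm are homogeneous of degree $1-s$, so the remainder is $O(|x|^{1-s})$ on the unit ball. Hence
$$|\varphi(x)|=O(|x|^{-d-1}).$$

Translate the switch by $Rz$ for $M$ distinct points $z\in\{1,\dots,\lceil M^{1/d}\rceil\}^d$, where $R\ge4$. A site of the switch at $Rz$ is at distance at least $R|z-z'|/2\ge 2$ from $Rz'$ when $z'\ne z$. The sum in property 3 is thus
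$$O\Big(R^{-d-1}\sum_{z\in\mathbb Z^d\setminus\{0\}}|z|^{-d-1}\Big)=O(R^{-d-1}).$$
This is at most $a/2$ for a large enough constant $R$. Finally, $2\le\Delta=O(M^{1/d})$ and $1/d=1/\theta-1$. $\square$

## C Missing Proofs from Section 4

### C.1 Proof of Lemma 4

**Interpolation.** Subdivide $[-2,2)^{d+1}$ dyadically. Let $\mathcal Q_\ell$ be the set of half-open cubes of side $4\cdot2^{-\ell}$ that meet $S^d$. They lie within distance $O(2^{-\ell})$ of the sphere, so $|\mathcal Q_\ell|=O(2^{d\ell})$.

Put $r=d+2$. For a cube $Q$, let $Z_Q$ be the regular grid of $(r+1)^{d+1}$ nodes in its closure $\overline Q$. For $z\in Z_Q$, let $\lambda_{Q,z}$ be the corresponding Lagrange polynomial, of degree at most $r$ in each variable. Write
$$I_Qu=\sum_{z\in Z_Q}u(z)\lambda_{Q,z}.$$
By scaling, $|\lambda_{Q,z}|=O(1)$ on $\overline Q$. Since $I_Q$ reproduces polynomials of degree at most $r$, its error on $\overline Q$ is at most a constant times the error of any such polynomial.

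Let $u_\xi(y)=|\xi-y|$. For $Q\in\mathcal Q_\ell$ we have
$$\sup_{\overline Q}|u_\xi-I_Qu_\xi|=O\Big(2^{-\ell}\big(1+2^\ell\operatorname{dist}(\xi,Q)\big)^{-r}\Big).\tag{5}$$
Indeed, if $\operatorname{dist}(\xi,Q)\le2^{-\ell}$, compare $u_\xi$ with a constant. Otherwise compare it with its Taylor polynomial of degree $r$ at a point of $Q$. The remainder is then $O(2^{-\ell(r+1)}\operatorname{dist}(\xi,Q)^{-r})$.

**Expansion.** Let $\hat Q$ be the parent of $Q$, and set $I_{\hat Q}=0$ when $Q$ is the root. For $z\in Z_Q$ define
$$\psi_{Q,z}(\xi)=u_\xi(z)-(I_{\hat Q}u_\xi)(z),\qquad \alpha_{Q,z}=\sum_{\eta\in Q}\nu(\eta)\lambda_{Q,z}(\eta).$$
The functions $\psi_{Q,z}$ do not depend on $\nu$. Since $I_QI_{\hat Q}=I_{\hat Q}$,
$$\sum_{z\in Z_Q}\lambda_{Q,z}(\eta)\,\psi_{Q,z}(\xi)=(I_Qu_\xi)(\eta)-(I_{\hat Q}u_\xi)(\eta).$$
Summed over the cubes containing $\eta$, the right side telescopes, and by (5) its limit is $u_\xi(\eta)$. Hence
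$$U_\nu=\sum_{\ell\ge0}\ \sum_{Q\in\mathcal Q_\ell,\ z\in Z_Q}\alpha_{Q,z}\,\psi_{Q,z}.$$

There is a constant $K\ge1$ such that level $\ell$ has at most $M_\ell:=K2^{d\ell}$ terms and satisfies
$$\sum_{\text{level }\ell}|\alpha_{Q,z}|\le K,\qquad\sum_{\text{level }\ell}|\psi_{Q,z}(\xi)|\le K2^{-\ell}\quad(\xi\in S^d).\tag{6}$$
The first inequality holds because $\nu$ has mass at most 1. The second is clear for $\ell=0$. For $\ell\ge1$ it follows by applying (5) to the parents, since $\sum_{v\in\mathbb Z^{d+1}}(1+|v|)^{-r}<\infty$.

**Rounding.** Let $L\ge0$ be the least integer with $6K2^{-(d+1)L}\le\varepsilon$. Round each coefficient at level $\ell$ toward zero, to an integer multiple of
$$\delta_\ell=2^{\ell-(d+1)L-|\ell-L|/2}.$$
By (6), the total error is at most
$$\sum_\ell K2^{-\ell}\delta_\ell=K2^{-(d+1)L}\sum_\ell2^{-|\ell-L|/2}\le\varepsilon.$$
The integers at level $\ell$ form a vector with at most $M_\ell$ entries and $\ell_1$-norm at most $T_\ell:=K/\delta_\ell$. Let $H_\varepsilon$ consist of the functions given by all choices of such vectors.

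**Counting.** For any $q\in(0,1)$, the number of integer vectors of a given length at most $M$ and norm at most $T$ is at most $q^{-T}\big(\frac{1+q}{1-q}\big)^M$. Taking $q=T/(T+M)$ gives $(1+M/T)^T(1+2T/M)^M$. The natural logarithm of this is at most
$$\min(M,T)\Big(3+\ln\frac{\max(M,T)}{\min(M,T)}\Big).$$
With $j=|\ell-L|$, we have
$$(M_\ell,T_\ell)=K2^{dL}\cdot\begin{cases}(2^{-dj},\,2^{3j/2})&\text{if }\ell\le L,\\(2^{dj},\,2^{-j/2})&\text{if }\ell>L.\end{cases}$$
In both cases the minimum is at most $K2^{dL-j/2}$, and the ratio of maximum to minimum is at most $2^{(d+2)j}$. Therefore
$$\ln|H_\varepsilon|\le2K2^{dL}\sum_{j\ge0}2^{-j/2}\big(3+(d+2)j\big)=O(2^{dL})=O(\varepsilon^{-d/(d+1)}).$$

Finally, $T_\ell<1$ once $\ell>(2d+1)L+2\log_2K$, so these levels vanish. Each function in $H_\varepsilon$ is thus a combination of $2^{O(L)}=\operatorname{poly}(1/\varepsilon)$ explicit functions. The coefficient vectors can be generated in lexicographic order. $\square$

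### C.2 Proof of Lemma 5

We use the well-separated pair decomposition of Callahan and Kosaraju (1995), with a large constant separation and one representative from each set. It provides, in time $O(n\log n)$, a list of $O(n)$ ordered pairs of points of $X$ with the following property. For any distinct $y,y'\in X$, some pair $(p,p')$ satisfies
$$\|y-p\|\le\tfrac14\|y-y'\|,\qquad\|y'-p'\|\le\tfrac14\|y-y'\|.$$

For each listed pair, put $b=\|p-p'\|$ and output all $(c,\rho)$ with
$$c\in p+\frac b{dm}\mathbb Z^d,\qquad\|c-p\|\le6b,\qquad\rho\in\Big\{\frac{ib}m:i=1,\dots,8m\Big\}.$$
This gives $O(nm^{d+1})$ outputs.

Let $|C|=m$, let $y,y'\in C$ realize its diameter $\Delta$, and take the corresponding pair $(p,p')$. Then $\Delta/2\le b\le3\Delta/2$. Let $c^*$ minimize $f_C$ over $\mathbb R^d$, with value $f^*$. By (1) and $f_C(y)\le\Delta$,
$$\frac{2b}{3m}\le\frac\Delta m\le f^*\le\Delta\le2b,\qquad\|c^*-p\|\le2\Delta+\frac\Delta4\le5b.$$
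Hence some output center $c$ satisfies $\|c-c^*\|\le b/(2m)\le f^*$, and so $f_C(c)\le2f^*$. The interval $[2f^*,4f^*]$ lies in $(0,8b]$ and has length at least $b/m$, so it contains an output value $\rho$. This $(c,\rho)$ is a frame for $C$. $\square$
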